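\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{In-Expectation versus High-Probability Guarantees for Interpolators:\\ A Sharp Threshold at $\ln(n)/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning algorithms return the simplest predictor that fits the data, for some fixed notion of simplicity. We determine the rates at which a distribution-free in-expectation guarantee for such an algorithm implies a high-probability guarantee for the same algorithm, and conversely. There is a threshold at $\ln(n)/n$, sharp including the constant. For $c<1$, a bound $c\ln(n)/n$ on the mean or on a fixed quantile of the risk, at a single large sample size, implies the rate $1/n$ with exponential tails at all sample sizes. For every $c>1$ this fails, and Markov's inequality can be tight up to an arbitrarily small change of its exponent. At a rate of order $\ln^2(n)/n$ it can be tight up to a constant factor. All counterexamples can be realized by the $\ell_1$ maximum-margin classifier.
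\end{abstract}

\section{Introduction}
The risk of a trained model is a random variable, and a generalization bound controls either its mean or its quantiles. \citet{mey} asks how much of the dependence on the sample size $n$ survives when one kind of bound is turned into the other, with the algorithm left as it is. Markov's inequality turns an expected risk $\gamma(n)$ into the bound $\gamma(n)/\delta$ at confidence $1-\delta$, where one hopes for $\gamma(n)\ln(1/\delta)$. That note leaves two questions open. Under which assumptions does a quantile bound $1/(\delta n)$ give the rate $1/n$ in expectation? And under which assumptions does the mean of the risk control its exponential moment?

For particular algorithms the hope has often been justified. The in-expectation bounds of \citet{vc} for the hard-margin support vector machine hold with high probability, both in terms of the dimension \citep{bousquet} and in terms of the margin \citep{hk}. The stability term of a uniformly stable algorithm only has to be multiplied by $\ln(1/\delta)$ \citep{nguyen}. There are also general transformations of leave-one-out bounds, but they change the algorithm \citep{adenali-b,dughmi}. On the negative side, \citet{adenali-a} construct one-inclusion graph algorithms for which Markov's inequality is tight. Those algorithms use an error-correcting code to select the samples on which they predict badly.

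We study \emph{minimum-complexity interpolators}, which return the first predictor in a fixed order that fits the sample. Examples are the shortest consistent program, the smallest consistent decision tree, and the minimum-norm solution of sampled constraints. Such an algorithm seems to have no freedom to misbehave on selected samples, since it must keep its predictor until a new example contradicts it. It is therefore natural to conjecture that a guarantee on its mean, valid for all distributions, forces exponential tails. We show that this is true below the rate $\ln(n)/n$ and false above it.
\begin{itemize}
\item For $c<1$, a bound $c\ln(n)/n$ on the mean or on a fixed quantile implies an exponential moment bound at scale $1/n$ (Theorem~\ref{thm:below}). This gives an answer to both questions above.
\item For $c>1$, the expected risk can be at most $c\ln(n)/n$ under every distribution while the quantiles grow almost like $1/\delta$. The converse transformation fails at the same point (Theorem~\ref{thm:above}).
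\item If the expected risk is at most $d/n$, the best constant in the resulting high-probability bound is $e^{\Theta(d)}$ (Theorem~\ref{thm:price}).
\end{itemize}

Earlier tail bounds for algorithms of this kind are stated in terms of a combinatorial dimension or a compression size \citep{gw,bousquet,campi}. We start from the statistical guarantee alone. Theorem~\ref{thm:below} combines two known tools. One is the coupon collector lower bound, used for example by \citet{auer} and by \citet{hanneke}, who characterizes the classes on which all consistent rules have rate $1/n$. The other is the counting argument of \citet{cs} and \citet{bousquet}. Our main work is Theorem~\ref{thm:above}, where one fixed order has to perform well under every distribution, including those chosen with full knowledge of that order.

\section{Preliminaries}
Let $Q$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal F$ be a set of predictors, and let $R(f):=Q(f(x)\neq y)$. We fix a set of possible targets $\mathcal T\subseteq\mathcal F$ and call $Q$ \emph{admissible} if $R(f^*)=0$ for some $f^*\in\mathcal T$. The excess risk of $f$ is then $X_f=R(f)$. A finite set of examples is admissible if some target fits it. The case $\mathcal T=\mathcal F$ is realizable PAC learning. The case $\mathcal T=\{f^*\}$ covers bounds that depend on the target, for instance through its norm.

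We write $f_n$ for the predictor trained on $n$ independent draws from $Q$, and $P$ and $\E_n$ for probability and expectation over these draws. Measurability is assumed throughout. We set $[M]:=\{1,\dots,M\}$, and $C$ denotes a positive absolute constant that may change from line to line.

\subsection{Minimum-Complexity Interpolators}
Let $\prec$ be a linear order on $\mathcal F$, for example the order given by a penalty with a fixed rule for ties. The \emph{minimum-complexity interpolator} maps a finite set of examples $S$ to the least predictor $A(S)$ that makes no error on $S$. We assume that it exists for every admissible $S$. For $T\subseteq S$ we then have
\begin{equation}\label{eq:stable}
A(T)\preceq A(S),\qquad\text{with equality if and only if $A(T)$ makes no error on $S$.}
\end{equation}
Only the error sets of the predictors matter here, so an error may also be the violation of a constraint, such as a margin constraint.

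\subsection{Distribution-Free Guarantees}
An in-expectation guarantee is a bound $\E_n[X_{f_n}]\le\gamma(n)$, and a high-probability guarantee is a bound $P(X_{f_n}>\epsilon(\delta,n))\le\delta$. We call a guarantee \emph{distribution-free} if it holds for every admissible $Q$.

\section{Below the Threshold Each Guarantee Implies the Other}
\begin{theorem}\label{thm:below}
Suppose that a minimum-complexity interpolator has the distribution-free guarantee $P(X_{f_m}>\epsilon)\le\delta_0$ for one sample size $m$ and one $\delta_0<1$. Let $k\ge2$ be an integer with
\begin{equation}\label{eq:k}
k\epsilon<1\qquad\text{and}\qquad k(1-1/k)^m>\frac1{1-\delta_0}.
\end{equation}
Then for every $n$ and every admissible $Q$,
\begin{equation}\label{eq:mgf}
\E_n\big[e^{nX_{f_n}/4}\big]\le2^k.
\end{equation}
In particular $\E_n[X_{f_n}]\le 3k/n$, and $X_{f_n}\le(3k+4\ln(1/\delta))/n$ with probability at least $1-\delta$.

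If $c\in(0,1)$ and $m$ is large enough in terms of $c$ and $\delta_0$, such a $k$ exists for $\epsilon=c\ln(m)/m$. Likewise, \eqref{eq:mgf} holds for some $k\le m$ if $\E_m[X_{f_m}]\le c\ln(m)/m$ is a distribution-free guarantee for one $m$ that is large enough in terms of $c$.
\end{theorem}

\begin{proof}
Call an admissible set $S$ \emph{irreducible} if $A(T)\ne A(S)$ for every proper subset $T$. By \eqref{eq:stable}, each such $A(T)$ errs on some point of $S$.

A nonempty irreducible set $S$ contains an irreducible set with one point fewer. Indeed, $A(S\setminus\{z\})$ errs on $z$ and on no other point of $S$, so these predictors are distinct. Choose $z$ for which this predictor is largest. A proper subset $T$ of $S\setminus\{z\}$ lies in $S\setminus\{z'\}$ for some $z'\ne z$, and hence
\[
A(T)\preceq A(S\setminus\{z'\})\prec A(S\setminus\{z\}).
\]

Suppose that some irreducible set has at least $k$ points. Then one has exactly $k$ points, and we let $Q$ be uniform on it. The number $W$ of its points that are absent from an $m$-sample has mean $k(1-1/k)^m$. Its variance is at most its mean, because the absences are negatively correlated. Chebyshev's inequality and \eqref{eq:k} give $P(W>0)>\delta_0$. But $W>0$ implies $X_{f_m}\ge1/k>\epsilon$, which contradicts the guarantee. Thus every admissible set has a subset of at most $k-1$ points with the same output.

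Now draw $n+j$ examples, and write $A(I)$ for the output on the examples with indices in $I$. Call a set $K$ of $j$ indices \emph{bad} if $A(K^c)$ errs on all examples in $K$. For each bad $K$ choose $I_K\subseteq K^c$ with $|I_K|\le k-1$ and $A(I_K)=A(K^c)$. For a uniformly random $I\subseteq[n+j]$, the event $I_K\subseteq I\subseteq K^c$ has probability at least $2^{-(j+k-1)}$. On this event $K$ is exactly the set of indices on which $A(I)$ errs, so the events for different $K$ are disjoint. There are therefore at most $2^{j+k-1}$ bad sets, and exchangeability gives
\[
\E_n[X_{f_n}^j]\le 2^{j+k-1}\binom{n+j}{j}^{-1}\le2^{k-1}j!\,(2/n)^j.
\]
Summing the exponential series proves \eqref{eq:mgf}. Its two consequences follow from the inequalities of Jensen and Markov.

For $\epsilon=c\ln(m)/m$ take $k=\lceil1/\epsilon\rceil-1$. Then $k(1-1/k)^m=m^{1-c-o(1)}$, which tends to infinity. Finally, a bound $c\ln(m)/m$ on the mean gives $P(X_{f_m}>c'\ln(m)/m)\le c/c'$ for $c'=(1+c)/2$.
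\end{proof}

\paragraph{Unbounded Losses}
Let the loss take values in $\{0\}\cup[1,\infty)$, and call any nonzero loss an error. The error probability of $f$ is at most its risk $X_f$, so a guarantee on the risk implies the hypothesis of Theorem~\ref{thm:below}. Suppose that under $Q$ the losses $L_f$ satisfy the witness condition of \citet{witness}, namely $\E[L_f\,\mathbf 1(L_f\le u)]\ge b\,\E[L_f]$ for all $f$. Then $X_f$ is at most $u/b$ times the error probability. For such $Q$, Inequality~\eqref{eq:mgf} therefore holds with $bX_{f_n}/u$ in place of $X_{f_n}$.

\paragraph{Mey's Example}
From $\epsilon(\delta,n)=1/(\delta n)$, \citet{mey} derives an expected risk of order $n^{-1/2}$. For any algorithm with loss in $[0,1]$, integrating the tail improves this to $(1+\ln n)/n$. If the guarantee is distribution-free and the algorithm is a minimum-complexity interpolator, Theorem~\ref{thm:below} with $\delta_0=1/2$ gives $C/n$.

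\section{Above the Threshold Neither Guarantee Implies the Other}
\begin{theorem}\label{thm:above}
For each of the following statements there is a minimum-complexity interpolator on a countable domain that satisfies it for all sufficiently large $n$. The upper bounds are distribution-free. The lower bounds hold under one admissible distribution $Q_n$.
\begin{enumerate}
\item[(a)] Let $a\in(0,2]$. For $1\le t\le n/(2\ln n)$,
\[
\frac{t^{-a}}{C}\le P\Big(X_{f_n}>\frac{t\ln n}{n}\Big)\le Ct^{-a}.
\]
\item[(b)] Let $a\in(0,2]$, $c>1$ and $\delta_0>0$. We have $P(X_{f_n}>c\ln(n)/n)\le\delta_0$, and if $a>1$ also $\E_n[X_{f_n}]\le c\ln(n)/n$. Nevertheless, for some $\kappa=\kappa(a,c,\delta_0)>0$,
\[
P\Big(X_{f_n}>\frac{t\ln n}{n}\Big)\ge\kappa t^{-a}\qquad\text{for }1\le t\le n^\kappa.
\]
\item[(c)] We have
\[
\E_n[X_{f_n}]\le\frac{C\ln^2n}{n}\qquad\text{and}\qquad P\Big(X_{f_n}\ge1-\frac1n\Big)\ge\frac{\ln^2n}{Cn}.
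\]
\end{enumerate}
\end{theorem}

Part (b) shows that the constant in Theorem~\ref{thm:below} is sharp in both directions. For $a$ slightly above $1$, the mean is at most $c\ln(n)/n$ and the quantiles grow at least like $\delta^{-1/a}$. For $a<1$, a fixed quantile is at most $c\ln(n)/n$ and the mean is larger by a power of $n$. Part (a) identifies the whole worst-case tail. In part (c) the predictor is wrong on almost the entire domain with the largest probability that Markov's inequality allows, up to a constant.

\paragraph{The Construction}
Our examples are well-ordered lists of subsets of $\mathcal X$ whose last entry is the empty set. The predictors are the indicators of the entries, and the target is the zero function. Every distribution on $\mathcal X$ is then admissible. The interpolator returns the first entry that the sample misses, and its risk is the probability of that entry.

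We draw the list at random, in levels of doubling density. Each level is just long enough that a sample of a given size hits all its entries with probability about $2^{-a}$, which produces the tail $t^{-a}$. The difficulty is that $Q$ is chosen after the list. It can be tailored to the entries that are missed with non-negligible probability, but those have risk $O(\ln(n)/n)$. For the other entries, the next lemma gives enough concentration for a union bound over a net of all distributions.

\begin{lemma}\label{lem:conc}
Let $B_1,\dots,B_K$ and $S$ be independent random subsets of a finite set. Let $\mathcal A$ be a fixed family of sets, called active, with $P(S\cap B=\emptyset)\le\beta$ for every $B\in\mathcal A$. Let $I$ be the first index for which $B_I$ is active and disjoint from $S$. If there is none, put $I=\infty$ and $B_\infty=\emptyset$. For a function $\psi$ with values in $[0,1]$, let $G:=\E_S[\psi(S,I,B_I)]$, where only $S$ is averaged. Then
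\[
P(|G-\E G|\ge x)\le2e^{-x^2/(4\beta)}\qquad\text{for }0<x\le1.
\]
\end{lemma}

\begin{proof}
In this proof $\E_i$ denotes expectation given $B_1,\dots,B_i$. For fixed $S$, let $v_i(S)\in[0,1]$ be the expected value of $\psi$ when the search starts at index $i+1$. Then
\[
\E_iG=\E_S\big[\mathbf 1(I<i)\psi+\mathbf 1(I\ge i)v_i(S)\big]+D_i,\qquad D_i:=\E_S\big[\mathbf 1(I=i)(\psi-v_i(S))\big].
\]
The first term depends only on $B_1,\dots,B_{i-1}$, so $G-\E G=\sum_i(D_i-\E_{i-1}D_i)$. With $\pi_i:=\E_S[\mathbf 1(I=i)]$ we have $|D_i|\le\pi_i\le\beta$ and $\sum_i\pi_i\le1$. Hence $\sum_iD_i^2\le\beta$.

Let $\lambda=\pm x/(2\beta)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
\[
\E_{i-1}\big[e^{\lambda D_i-\lambda^2D_i^2}\big]\le1+\lambda\E_{i-1}D_i\le e^{\lambda\E_{i-1}D_i}.
\]
Iterating gives $\E[e^{\lambda(G-\E G)}]\le e^{\lambda^2\beta}$, and Markov's inequality finishes the proof.
\end{proof}

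\paragraph{One Scale}
For a large integer $N$ set
\[
M:=N^2,\qquad\tau:=80\ln N,\qquad p_j:=2^j\tau/N.
\]
The domain is $[M]\cup\{*\}$, where the point $*$ belongs to no entry. We write $S$ for the set of sampled points of $[M]$, and $B(S)$ for the first entry disjoint from $S$.

\begin{proposition}\label{prop:scale}
Let $N$ exceed an absolute constant, let $a\in(0,2]$, and let $J\ge0$ satisfy $p_J\le1/2$. There is a finite list, consisting of levels $0,\dots,J+1$ followed by the empty set, with the following properties. Every entry of level $j$ has at least $p_jM/2$ points, and level $J+1$ consists of all sets of size $M-N$. For every $Q$ and every sample size $m$, the variable $Y:=mQ(B(S))/\tau$ satisfies
\begin{align}
P(Y>t,\ B(S)\text{ has level at most }J)&\le Ct^{-a}&&\text{for }t>0,\label{eq:front}\\
\E\big[Y^a\,\mathbf 1(B(S)\text{ has level }J+1)\big]&\le Cp_J^{-a},\label{eq:back}\\
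P(Y>t)&\le Ct^{-2}&&\text{for }t\ge N^4.\label{eq:far}
\end{align}
If instead $S$ is a uniformly random subset of $[M]$ of size $N-s$, where $0\le j\le J+1$ and $0\le s\le1/p_j$, then
\begin{equation}\label{eq:lower}
P(B(S)\text{ has level at least }j)\ge2^{-aj}/C.
\end{equation}
\end{proposition}

\begin{proof}
Put $\Lambda:=a\ln2$. For $j\le J$, level $j$ consists of
\[
K_j:=\lceil\Lambda(1-p_j)^{-N}\rceil\le3e^{2^{j+1}\tau}
\]
independent random sets, each of which contains every point of $[M]$ independently with probability $p_j$. Such a set has fewer than $p_jM/2$ points with probability at most $e^{-2^j\tau N/8}$. For large $N$, the size requirement thus holds for all entries with probability at least $1/2$. We will apply Lemma~\ref{lem:conc} to these random entries, always with $\beta=e^{-\tau/4}=N^{-20}$.

\medskip\noindent\emph{Step 1: the lower bound, on average over the list.}
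Fix $S$ of size $N-s$ with $s\le1/p_j\le N/2$. An entry of level $i<j$ misses $S$ with probability $q_i=(1-p_i)^{N-s}\le e^{-2^i\tau/2}$. Since $2p_is\le1$,
\[
K_iq_i(1+q_i)\le(\Lambda+e^{-2^i\tau})e^{2p_is}(1+q_i)\le\Lambda+C(p_is+e^{-2^i\tau/2}).
\]
Moreover $\sum_{i<j}p_is\le1$ and $1-q_i\ge e^{-q_i(1+q_i)}$. So all entries below level $j$ meet $S$ with probability at least $2^{-aj}/C$.

Declare the sets with at least $p_0M/2$ points active. A uniformly random $S$ of size $N-s$ misses such a set with probability at most $(1-p_0/2)^{N/2}\le\beta$. Let $\psi_{j,s}$ indicate that $I=\infty$ or that $B_I$ has level at least $j$. We have shown that its mean is at least $2^{-aj}/C$.

\medskip\noindent\emph{Step 2: the upper bounds, on average over the list.}
Fix $Q$ and $m$, and give $B\subseteq[M]$ the weight $\mu(B):=mQ(B)/\tau$. The sample misses $B$ with probability at most $e^{-\tau\mu(B)}$. We now declare the sets of weight greater than $1$ active. Call $S$ \emph{regular} if it contains every point of weight greater than $1$. This fails with probability at most $Me^{-\tau}\le N^{-8}$.

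In the rest of this step a regular $S$ is fixed and probabilities refer to the list. Put
\[
s:=\max\{|S|-N,0\},\qquad y_j:=p_j\,\mu([M]\setminus S).
\]
Given that a random entry of level $j$ misses $S$, its weight $W_j$ is a sum of independent variables in $[0,1]$ with total mean $y_j$. Therefore $\E e^{-W_j}\le e^{-y_j/2}$ and $\E e^{W_j}\le e^{2y_j}$, and
\begin{equation}\label{eq:weight}
h_j:=P(W_j>1)\ge1-e^{1-y_j/2},\qquad P(W_j>t)\le h_jP(W_j>t-2)\le h_je^{2-t+2y_j}.
\end{equation}
For the second statement, stop the sum when it first exceeds $1$. It is then at most $2$, and the remaining terms are stochastically dominated by $W_j$.

For $j\le J+1$, let $E_j$ be the event that no active entry below level $j$ misses $S$. We claim that
\begin{equation}\label{eq:gate}
P(E_j)\le C(1+p_js)^2\min\{2^j,y_j\}^{-a}.
\end{equation}
By independence,
\[
P(E_j)\le\exp\Big(-\sum_{i<j}K_i(1-p_i)^{|S|}h_i\Big)\le\exp\Big(-\Lambda\sum_{i<j}\big(h_i-\min\{1,p_is\}\big)\Big).
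\]
Let $r$ be the number of $i<j$ with $y_i\ge1$. The $y_i$ double from level to level, so $2^r\ge\min\{2^j,y_j/2\}$, and \eqref{eq:weight} gives $\sum_{i<j}h_i\ge r-4$. The $p_i$ double as well, so $\sum_{i<j}\min\{1,p_is\}\le2+\log_2(1+p_js)$. This proves \eqref{eq:gate}.

For $t\ge4$, let $\psi_t$ indicate that $S$ is regular, that $\mu(B_I)>t$, and that the level $j$ of $B_I$ satisfies $2^j>t/4$. Given the value of $I$, the weight of $B_I$ is distributed as $W_j$ conditioned on $W_j>1$. By \eqref{eq:weight}, the levels with $y_j\le t/4$ together contribute at most $e^{2-t/2}$ to the mean of $\psi_t$. If other levels contribute, let $j^*\le J$ be the first level with $\min\{2^{j^*},y_{j^*}\}>t/4$, and put $x:=p_{j^*}s$. Their contribution requires two independent events: $E_{j^*}$ occurs, and some random entry of level at least $j^*$ misses $S$. When $x\ge1$, the second event has probability at most
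\[
\sum_{j=j^*}^JK_j(1-p_j)^{N+s}\le3\sum_{i\ge0}e^{-2^ix}\le Ce^{-x}.
\]
For $x<1$ the bound $Ce^{-x}$ is trivial. By \eqref{eq:gate},
\[
\E[\psi_t]\le e^{2-t/2}+C(1+x)^2e^{-x}t^{-a}\le Ct^{-a}.
\]

For level $J+1$, put $w:=\min\{\mu([M]\setminus S),4N/\tau\}$ and
\[
\psi_*:=(w/N)^a\,\mathbf 1(S\text{ is regular},\ |S|\le N,\ I=\infty).
\]
If $|S|\le N$, then $s=0$. Also $\min\{2^{J+1},y_{J+1}\}\ge p_Jw/2$. Hence \eqref{eq:gate} gives $N^a\E[\psi_*]\le Cp_J^{-a}$.

\medskip\noindent\emph{Step 3: finitely many distributions suffice.}
Let $L:=\{z\in[M]:\mu(z)\le1\}$. We sort the pairs $(Q,m)$ into classes. If $m\le N^{15}$, the class records $m$, $L$ and $\lfloor N^{12}\mu(z)\rfloor$ for all $z\in[M]$. If $m>N^{15}$, it records this fact, $L$ and $\lfloor N^{12}\mu(z)\rfloor$ for $z\in L$. There are at most $e^{CN^2\ln N}$ nonempty classes, and we choose one representative of each.

Within a class, the laws of $S$ differ by at most $N^{-8}$ in total variation. For $m\le N^{15}$, coupling the draws one by one gives the bound $\tau MN^{-12}$. For $m>N^{15}$, the number of draws in $L$ is binomial. By the inequality of \citet{lecam}, its law is within $mQ(L)^2\le\tau^2N^{-11}$ of the Poisson law with the same mean. The law of $S$ is thus within $\tau^2N^{-11}+Me^{-\tau}$ of a product law, in which all points outside $L$ are present and each $z\in L$ is absent with probability $e^{-\tau\mu(z)}$. Two such product laws from the same class differ by at most $\tau MN^{-12}$.

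Members of a class also have the same regular sets. For regular $S$ we have $B(S)\subseteq L$, so their values of $Y$ differ by at most $MN^{-12}\le1$.

\medskip\noindent\emph{Step 4: choosing the list.}
Apply Lemma~\ref{lem:conc} with deviation $N^{-8}$ to all functions $\psi_{j,s}$. For every representative, apply it also to $\psi_*$ and to $\psi_t$ for all integers $4\le t\le N^4$. These are at most $e^{N^3}$ applications, and each fails with probability at most $2e^{-N^4/4}$. We can therefore fix a list that meets the size requirement and for which all these averages over $S$ are within $N^{-8}$ of their means. From now on probabilities refer to $S$ only.

All random entries are active in the sense of Step 1, and a set of at most $N$ points misses some entry of level $J+1$. Since $2^{-aj}\ge N^{-2}$, Step 1 gives \eqref{eq:lower}.

If $Y>t$, the sample misses a point of weight greater than $t/M$. For $t\ge M^2$ this has probability at most $Me^{-\tau t/M}\le\sqrt t\,e^{-\sqrt t}$, which proves \eqref{eq:far}.

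Consider \eqref{eq:front} for a representative and an integer $4\le t\le N^4$. On the event in question $B(S)$ is active, so it is the entry $B_I$. The levels with $2^j\le t/4$ contain at most $6e^{t\tau/2}$ entries, and an entry of weight greater than $t$ is missed with probability at most $e^{-t\tau}$. The probability in \eqref{eq:front} is therefore at most
\[
P(S\text{ is not regular})+6e^{-t\tau/2}+\E_S[\psi_t]\le2N^{-8}+Ct^{-a}\le Ct^{-a}.
\]
Step 3, applied with the integer $\lfloor t\rfloor-1$, extends this to all $(Q,m)$ and all real $t\in[5,N^4]$. Smaller $t$ are trivial, and larger $t$ are covered by \eqref{eq:far}.

If $B(S)$ has level $J+1$, then $|S|\le N$, $I=\infty$ and $\min\{Y,4N/\tau\}\le w$. The bound on $\psi_*$ thus proves \eqref{eq:back} for representatives, with $Y$ truncated at $4N/\tau$. The truncated integrand is at most $N^2$, so Step 3 extends this to all $(Q,m)$. To remove the truncation, let $u_i$ be the probability of the part of $[M]$ not seen before draw $i$. Draw $i$ increases $|S|$ with conditional probability $u_i$, and $1-u_i+u_i/e\le e^{-u_i/2}$. Hence $\E[\exp(\frac12\sum_iu_i-|S|)]\le1$. If $Y>t$, then every $u_i$ exceeds $t\tau/m$. Consequently
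\[
P(Y>t,\ |S|\le N)\le e^{N-t\tau/2}\le e^{-t\tau/4}\qquad\text{for }t\ge4N/\tau,
\]
and the truncation changes the left side of \eqref{eq:back} by at most $C$.
\end{proof}

\paragraph{All Scales}
It remains to join these lists into one algorithm. We put guard entries in front of each list, so that a small sample cannot reach a list with a large value of $\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Fix $\eta\in(0,1]$. For every sufficiently large $k$, take a list from Proposition~\ref{prop:scale} with $N=N_k:=\lceil k^\eta\rceil$. Let $g_k:=\lceil\sqrt k\rceil$ and
\[
\mathcal X_k:=\{k\}\times[g_k]\times([N_k^2]\cup\{*\}),\qquad\mathcal X:=\bigcup_k\mathcal X_k,\qquad U_k:=\bigcup_{k'>k}\mathcal X_{k'}.
\]
The second coordinate divides $\mathcal X_k$ into $g_k$ \emph{cells}. For $B\subseteq[N_k^2]$ write $\widetilde B:=\{k\}\times[g_k]\times B$. Block $k$ of the joint list starts with the guard entries $U_k\cup D$, one for each cell $D$ of $\mathcal X_k$. It continues with the sets $U_k\cup\widetilde B$, where $B$ runs through the $k$-th list. The blocks appear in increasing order, and the empty set comes after all of them.

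\medskip\noindent\emph{Decomposition of the risk.}
Let $k^*$ be the largest first coordinate in an $n$-sample. The sample meets every entry of the earlier blocks and misses $U_{k^*}$, so the output lies in block $k^*$. It is a guard entry unless all cells of $\mathcal X_{k^*}$ are hit, which requires $k^*\le n^2$. Hence
\[
nX_{f_n}\le T_1+T_2+T_3.
\]
Here $T_1:=nQ(U_{k^*})$, and $T_2$ is $n$ times the largest probability of a cell that the sample misses. The last term is $T_3:=\mathbf 1(k^*\le n^2)\,nQ(\widetilde B)$, where $B$ is the output of the $k^*$-th list on the last coordinates of the sample points in $\mathcal X_{k^*}$.

The sets $U_k$ are nested, so $P(T_1>u)\le e^{-u}$. The cells are disjoint, so $P(T_2>u)\le ne^{-u}$ for $u\ge1$. In particular $\E_n[T_1+T_2]\le\ln n+2$ for $n\ge3$.

Let $\phi$ be nondecreasing and zero on $[0,1]$. We claim that
\begin{equation}\label{eq:join}
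\E_n[\phi(T_3)]\le2\sup\E[\phi(\tau Y)],
\end{equation}
where the supremum runs over the lists with $k\le n^2$ and over all distributions on their domains, with $m=n$. Only the finitely many $k$ with $nQ(\mathcal X_k)>1$ contribute to the left side. For the $i$-th largest of them, the sample misses $U_k$ with probability at most $e^{-(i-1)}$. Given that it does, the sample is i.i.d.\ from $Q(\,\cdot\mid U_k^c)$. Map the points of $\mathcal X_k$ to their last coordinate and all other points to $*$. The image $Q'$ of this conditional distribution satisfies $Q'(B)\ge Q(\widetilde B)$ for every $B$. Summing over $i$ proves \eqref{eq:join}. For large $n$, all lists in the supremum have $\tau\le C\eta\ln n$.

In parts (a) and (b) we choose $J$ as large as possible, so that $p_J>1/4$. Then \eqref{eq:front}, \eqref{eq:back} and Markov's inequality give $P(Y>t)\le Ct^{-a}$. By \eqref{eq:join},
\begin{equation}\label{eq:T3}
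P(T_3>u)\le C\Big(\frac{\eta\ln n}{u}\Big)^a\qquad\text{for }u\ge1.
\end{equation}

\medskip\noindent\emph{Part (a).}
Take $\eta=1$. For $t\ge6$ the upper bound follows from the three tail bounds with $u=t\ln(n)/3$. For smaller $t$ it is trivial.

Let $Q_n$ be uniform on $\{n\}\times[g_n]\times[n^2]$. With probability at least $1/2$ all cells of $\mathcal X_n$ are hit. Independently, with probability at least $1/2$, the last coordinates are distinct, and they then form a uniformly random set of size $N=n$. Apply \eqref{eq:lower} with $s=0$ and $j=\min\{\lceil\log_2t\rceil,J+1\}$. With probability at least $t^{-a}/C$ the output has level at least $j$. Its risk is then either at least $40t\ln(n)/n$ or equal to $1-1/n$, and both values exceed $t\ln(n)/n$.

\medskip\noindent\emph{Part (b).}
We have $T_1+T_2\le\frac{1+c}2\ln n$ with probability $1-o(1)$, uniformly in $Q$. By \eqref{eq:T3}, we have $T_3\le\frac{c-1}2\ln n$ except with probability $C(\eta/(c-1))^a$. If $a>1$, integrating \eqref{eq:T3} also gives
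\[
n\E_n[X_{f_n}]\le\ln n+3+\frac{C\eta\ln n}{a-1}.
\]
Both upper bounds follow once $\eta$ is small enough.

Write $N=N_n$, and let $Q_n$ be the following distribution on $\mathcal X_n$. The cell is uniform. Independently, the last coordinate is uniform on $[N^2]$ with probability $(N-2\sqrt N)/n$, and equals $*$ otherwise. By Chebyshev's inequality, the number of draws in $[N^2]$ lies between $N-4\sqrt N$ and $N$ with probability at least $3/4$. Given such a number, these draws are distinct and all cells are hit with probability at least $1/4$.

For $1\le t\le n^{\eta/3}$ let $j=\lceil\log_2(t/\eta)\rceil$. For large $n$ we have $p_j\le1/(4\sqrt N)$, so \eqref{eq:lower} applies for all $s\le4\sqrt N$. With probability at least $(\eta/t)^a/C$, the risk is therefore at least
\[
\frac{N}{2n}\cdot\frac{p_j}2=\frac{2^j\tau}{4n}\ge\frac{20t\ln n}{n}.
\]

\medskip\noindent\emph{Part (c).}
Take $\eta=a=1$, and let $J$ be the largest integer with $p_J\le1/\ln N$. Integrating \eqref{eq:front} and \eqref{eq:far} and adding \eqref{eq:back} gives $\E[Y]\le C\ln N$. Inequality~\eqref{eq:join} with $\phi(u)=\max\{u-1,0\}$ then gives $n\E_n[X_{f_n}]\le C\ln^2n$. Under the distribution from part (a), the output has level $J+1$ with probability at least $2^{-J}/C\ge\ln^2(n)/(Cn)$. Its risk is then $1-1/n$.
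\end{proof}

\paragraph{Maximum-Margin Example}
Each algorithm in Theorem~\ref{thm:above} is the $\ell_1$ maximum-margin classifier on a suitable set of points. Number the entries of the blocks as $B_1,B_2,\dots$, and choose $1\ge\theta_1>\theta_2>\dots>1/2$ such that $\theta_i/\theta_j>1-1/|\mathcal X_k|$ whenever $i$ and $j$ lie in block $k$. Give the final empty set $B_\infty$ the value $\theta_\infty=1/2$. Represent $z\in\mathcal X$ by a labelled vector $(x,y)$, with $y\in\{-1,1\}$ arbitrary, where
\[
yx_j=\theta_j\quad\text{if }z\notin B_j,\qquad yx_j=-\theta_j/2\quad\text{if }z\in B_j.
\]
These vectors lie in the unit ball of $\ell_\infty$, and their last coordinate separates them with margin $1/2$. The classifier minimizes $\|w\|_1$ subject to $y\langle w,x\rangle\ge1$ on the sample.

Let $B_i$ be the first entry that the sample misses. Let $v$ be the average of $yx$ over the distinct sample points in $\mathcal X_{k^*}$, so that $v_i=\theta_i$. For $j>i$ we have $|v_j|\le\theta_j$. For $j$ in an earlier block we have $|v_j|=\theta_j/2$. For the remaining $j<i$ we have $|v_j|\le\theta_j(1-1/|\mathcal X_{k^*}|)$. Thus $|v_j|<\theta_i$ for all $j\ne i$. Every feasible $w$ satisfies $\langle w,v\rangle\ge1$, so the feasible vector $e_i/\theta_i$ is the unique minimizer. It misclassifies exactly the points of $B_i$.

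\paragraph{Multiclass Example}
Theorem~\ref{thm:above} also holds with $\mathcal T=\mathcal F$, by a labelling device of \citet{daniely}. Let the predictor of an entry $B$ output the name of $B$ on $B$ and the label $0$ elsewhere. If the sample meets the set $B^*$ of the target, the target is identified. Otherwise the algorithm acts as before on a sample from $Q(\,\cdot\mid\mathcal X\setminus B^*)$. This adds to $nX_{f_n}$ at most the term $nQ(B^*)\mathbf 1(\text{the sample misses }B^*)$, which exceeds $u$ with probability at most $e^{-u}$. All three parts are unaffected.

One cannot have both $\mathcal T=\mathcal F$ and binary labels. In that case learnability forces a finite VC dimension $v$, and every interpolator has risk $O((v\ln n+\ln(1/\delta))/n)$ \citep{blumer}.

\section{The Cost of the Transformation}
Theorem~\ref{thm:below} preserves the rate $1/n$ but not its constant. Let $K(d)$ be the least number with the following property: every minimum-complexity interpolator that has the distribution-free guarantee $\gamma(n)=d/n$ for all $n$ also has the distribution-free guarantee $\epsilon(\delta,n)=K(d)\ln(e/\delta)/n$ for all $n$ and $\delta$.

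\begin{theorem}\label{thm:price}
We have $K(d)=e^{\Theta(d)}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
For $d\ge1$ let $k=\lceil3e^{6d}\rceil$ and $m=\lfloor2dk\rfloor+1\le3dk$. By Markov's inequality, the guarantee required in Theorem~\ref{thm:below} holds with $\delta_0=1/2$ and $\epsilon=2d/m<1/k$. Moreover $k(1-1/k)^m\ge ke^{-6d}\ge3$, so \eqref{eq:k} holds. Hence $K(d)\le4k$.

For the lower bound take the list of Proposition~\ref{prop:scale} with $a=2$ and the largest possible $J$. By \eqref{eq:front} and \eqref{eq:back}, its expected risk is at most $C\ln(N)/n$ for all $n$ and $Q$. This is at most $d/n$ for $N=\lfloor e^{d/C}\rfloor$. Now let $Q$ be uniform on $[M]$ and $n=N$. The draws are distinct with probability at least $1/2$, so by \eqref{eq:lower} the risk is $1-1/N$ with probability at least $N^{-2}/C$. Taking $\delta=N^{-3}$ gives $K(d)\ge N/(C\ln N)$.
\end{proof}

We leave one quantitative question open. At a rate of order $\ln(n)/n$ our examples match Markov's inequality up to an arbitrarily small change of the exponent, while at order $\ln^2(n)/n$ they match it up to a constant. We do not know whether the second logarithm is necessary for this.

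\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023a)]{adenali-a}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
The one-inclusion graph algorithm is not always optimal. In \emph{COLT}, 2023a.

\bibitem[Aden-Ali et~al.(2023b)]{adenali-b}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023b.

\bibitem[Auer and Ortner(2007)]{auer}
P.~Auer and R.~Ortner.
A new PAC bound for intersection-closed concept classes. \emph{Machine Learning}, 66, 2007.

\bibitem[Blumer et~al.(1989)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Bousquet et~al.(2020)]{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

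\bibitem[Campi and Garatti(2023)]{campi}
M.~C. Campi and S.~Garatti.
Compression, generalization and learning. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Clarkson and Shor(1989)]{cs}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4, 1989.

\bibitem[Daniely et~al.(2015)]{daniely}
A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz.
Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Dughmi et~al.(2024)]{dughmi}
S.~Dughmi, Y.~H. Kalayci, and G.~York.
Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.

\bibitem[G{\"a}rtner and Welzl(2001)]{gw}
B.~G{\"a}rtner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

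\bibitem[Gr{\"u}nwald and Mehta(2020)]{witness}
P.~D. Gr{\"u}nwald and N.~A. Mehta.
Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Hanneke(2016)]{hanneke}
S.~Hanneke.
Refined error bounds for several learning algorithms. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Hanneke and Kontorovich(2026)]{hk}
S.~Hanneke and A.~Kontorovich.
Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

\bibitem[Le~Cam(1960)]{lecam}
L.~Le~Cam.
An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10, 1960.

\bibitem[Mey(2020)]{mey}
A.~Mey.
A note on high-probability versus in-expectation guarantees of generalization bounds in machine learning. arXiv:2010.02576, 2020.

\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen}
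T.~Nguyen-Cung and B.~T. Nguyen.
Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem[Vapnik and Chervonenkis(1974)]{vc}
V.~Vapnik and A.~Chervonenkis.
\emph{Theory of Pattern Recognition}. Nauka, Moscow, 1974.

\end{thebibliography}

\end{document}
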